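\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}

\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathcal{P}}

\title{Almost EFX in Hypergraphs of Bounded Codegree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hypergraph model of fair division, agents are vertices, indivisible goods are edges, and a good can matter only to the agents it contains. Kakatelis, Lianeas, Sgouritsa and Sotiriou (2026) showed that multi-hypergraphs of girth at least 3 and multiplicity at most $q$ admit complete allocations that are envy-free up to any $2q$ goods. We obtain a bound of the same order with no assumption on the girth. If any two agents share at most $q\geq 1$ goods, then under \emph{general monotone} valuations there is a complete allocation in which every envied bundle has at most $5q-2$ goods. Such an allocation is envy-free up to any $5q-2$ goods. The bound does not depend on the number of agents, the number of goods or the sizes of the edges. As a bound on the size of envied bundles, it is optimal up to a constant factor. For $n$ agents and $m$ goods, the allocation can be computed in time $2^q\,\mathrm{poly}(n,m)$ using value queries. We also show that the same instances admit an exact partial EFX allocation that leaves an unenvied set of at most $4(qn^2)^{1/3}$ goods unallocated.
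\end{abstract}

\section{Introduction}

Fair division asks how to share goods among agents who value them differently. Its mathematical study goes back to Steinhaus~\cite{Steinhaus}. When the goods are indivisible, envy may be unavoidable, so one tries to limit it instead. Envy-freeness up to one good (EF1) requires that each envy disappear once \emph{some} good is taken out of the envied bundle~\cite{Budish}, and it can be achieved for all monotone valuations~\cite{Lipton}. Envy-freeness up to any good (EFX) requires the same no matter \emph{which} good is taken out~\cite{CKMPSW,GMT}. Its relaxation EF$k$X~\cite{ARS} requires it no matter which $k$ goods are taken out.

Complete EFX allocations exist for two agents and for identical valuations~\cite{PR}, and for three~\cite{CGM} and four~\cite{Four} agents with additive valuations. Under general monotone valuations they can fail to exist, already for three agents and eight goods~\cite{Counter}. For such valuations it is therefore natural to ask which features of an instance determine how close to EFX one can get.

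One candidate is the extent to which the interests of two agents overlap. Christodoulou et al.~\cite{CFKS} proposed to study instances in which each good is relevant to at most $p$ agents and any two agents share at most $q$ relevant goods. These are the hypergraphs with edges of size at most $p$ and \emph{codegree} at most $q$. They proved that EFX allocations exist when $p=2$ and $q=1$, and asked about larger values. Kaviani et al.~\cite{KSS} obtained EF2X allocations for $q=1$ and every $p$. Kakatelis et al.~\cite{KLSS} extended this to multi-hypergraphs of girth at least 3. There, two agents may share several goods, but all these goods must be copies of one edge. This paper treats all values of $p$ and $q$, with no restriction on how the edges intersect.

\subsection{Our Contribution}

Throughout, valuations are general monotone and any two agents share at most $q\geq1$ goods.

In Section~\ref{sec:efkx} we prove our main result (Theorem~\ref{thm:main}). There is a complete allocation in which no bundle with more than $5q-2$ goods is envied, and hence a complete EF$(5q-2)$X allocation. It can be found in polynomial time when $q$ is constant, or even logarithmic in the size of the instance. To our knowledge, no bound on $k$ in terms of $q$ alone was known for any $q\geq2$. Envied bundles with $\lceil q/2\rceil$ goods can be unavoidable (Proposition~\ref{prop:lower}). So, in the worst case, the size above which bundles can be kept free of envy is $\Theta(q)$.

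The constructions for girth at least 3 rest on the following step. After the copies of each edge are merged into one good, a non-envied agent can take any incident good that nobody envies, because every other agent sees only one good in her bundle. This step is false for $q=2$. In fact, for every $k$, there is an envy-free partial allocation that cannot be turned into a complete EF$k$X allocation without harming some agent (Proposition~\ref{prop:stuck}). Our algorithm avoids such allocations. It lets an agent build a large bundle only if she could afford to \emph{lend} part of it, and it ensures that she never has more than one loan outstanding.

In Section~\ref{sec:charity} we keep EFX exact and give up completeness. We show that it suffices to leave an unenvied set of at most $4(qn^2)^{1/3}$ goods unallocated (Theorem~\ref{thm:charity}). This is sublinear in the number $n$ of agents whenever $q=o(n)$.

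Two limits of these results should be stated. We do not settle whether complete, exact EFX allocations exist for $q=1$. Also, in the special case of girth at least 3, the constants of~\cite{KSS,KLSS} are smaller than ours.

\subsection{Related Work}

\noindent{\bf EF$k$X.} The closest work is that of Kakatelis et al.~\cite{KLSS}. For girth at least 3 they obtain EF$(2q)$X allocations at multiplicity $q$ under monotone valuations, and EF3X allocations at multiplicity 2 under additive valuations. We take from them the use of a special agent who collects the leftover goods and whose relevant goods are kept out of all other large bundles. That device builds on Lianeas et al.~\cite{LSS}. Offering an agent all her unallocated incident goods goes back to~\cite{CFKS}. Outside the hypergraph model, EF2X allocations exist for restricted additive valuations~\cite{ARS} and for four agents with cancelable valuations~\cite{AGS}. Multiplicative approximations of EF$k$X are studied in~\cite{FKW,AKMV}.

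\smallskip
\noindent{\bf EFX with Charity.} Partial EFX allocations were introduced by Caragiannis et al.~\cite{CGH}. Under monotone valuations it suffices to leave $n-1$ goods unallocated, with nobody envying them~\cite{CKMS}, and this was improved to $n-2$~\cite{Mahara}. For $q=1$, Kaviani et al.~\cite{KSS} need at most $\lfloor n/2\rfloor-1$ goods. Sublinear bounds for \emph{approximate} EFX under additive valuations follow from the rainbow cycle method of Chaudhury et al.~\cite{Rainbow}, for which Sivashankar~\cite{Siva} proved the asymptotically optimal estimate. Theorem~\ref{thm:charity} applies these tools to exact EFX and adds a count of pairs of agents.

\smallskip
\noindent{\bf EFX Allocations in Multigraphs and Hypergraphs.} Complete EFX allocations exist under monotone valuations on simple graphs~\cite{CFKS} and on simple hypergraphs of girth at least 4~\cite{LSS}. They exist on all multigraphs under cancelable valuations~\cite{Multi}.

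\section{Preliminaries}

There is a set $N=\{0,1,\ldots,n-1\}$ of agents and a set $M$ of $m$ indivisible goods. Agent $i$ has a valuation $v_i:2^M\to\mathbb{R}_{\geq0}$.

\subsubsection*{Types of Valuations}
We assume only that $v_i(\emptyset)=0$ and that $v_i(S)\leq v_i(S')$ whenever $S\subseteq S'$. Such valuations are called \emph{general monotone}. Algorithms access them through value queries of unit cost.

\subsubsection*{Types of Allocations/Fairness}
An \emph{allocation} $\X=(X_i)_{i\in N}$ consists of pairwise disjoint subsets of $M$, called bundles. It is \emph{complete} if the bundles cover $M$. Its \emph{pool} $\U(\X)$ is the set of goods in no bundle.

\smallskip
\noindent{\bf Envy.} Agent $i$ \emph{envies} a set $S$ if $v_i(S)>v_i(X_i)$, and $S$ is \emph{envied} if some agent envies it. The \emph{envy graph} has an arc from $i$ to $j$ when $i$ envies $X_j$. A \emph{source} is an agent with no incoming arc.

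\smallskip
\noindent{\bf EF$k$X.} An allocation is EF$k$X if $v_i(X_i)\geq v_i(X_j\setminus D)$ for all agents $i,j$ and all $D\subseteq X_j$ with $|D|=k$. The removed goods may have no value to $i$. EFX is the case $k=1$.

\subsubsection*{The Hypergraph Setting}
The instance is given with a hypergraph whose vertices are the agents and whose edges are the goods. Edges may have any size and may be repeated. We write $R_i$ for the set of goods incident to agent $i$, and call these goods \emph{relevant} to her. No other good affects her value:
\[
v_i(S)=v_i(S\cap R_i)\qquad\text{for all }S\subseteq M.
\]

\noindent{\bf Codegree.} The instance has \emph{codegree at most $q$} if $|R_i\cap R_j|\leq q$ for all $i\neq j$. We always take $q\geq1$.

\smallskip
\noindent{\bf Girth and Multiplicity.} A multi-hypergraph has girth at least 3 if any two edges either have the same vertex set or meet in at most one vertex. It has multiplicity at most $q$ if no vertex set occurs more than $q$ times as an edge. Together these conditions imply codegree at most $q$. The converse fails for $q\geq2$. For example, one good relevant to all agents can be added to any simple graph without raising the codegree above 2.

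\begin{observation}\label{obs:small}
If every envied bundle of $\X$ has at most $k$ goods, then $\X$ is EF$k$X.
\end{observation}
\begin{proof}
Let $D\subseteq X_j$ with $|D|=k$. If $X_j$ is envied, then $X_j\setminus D=\emptyset$. Otherwise $v_i(X_j\setminus D)\leq v_i(X_j)\leq v_i(X_i)$ for every $i$.
\end{proof}

\section{Pursuing Complete EF$k$X Allocations}\label{sec:efkx}

This section proves the main theorem. We first define the objects that the algorithm maintains.

\smallskip
\noindent{\bf Special Agent 0.} Agent $0$ will collect the goods that remain at the end. Any agent can be given this role. We write $N'=N\setminus\{0\}$.

\smallskip
\noindent{\bf Packets and Plain Goods.} Step 1 below fixes pairwise disjoint sets $T_i\subseteq R_i\setminus R_0$ with $|T_i|\leq q$, one for each $i\in N'$. We call $T_i$ the \emph{packet} of $i$, and put $T_0=\emptyset$. The goods of
\[
K=M\setminus\Big(R_0\cup\bigcup_{i\in N'}T_i\Big)
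\]
are called \emph{plain}. The packets and $K$ never change after Step 1.

\smallskip
\noindent{\bf Rivals and Secure Value.} The set of \emph{rivals} of $i\in N'$ is
$\Gamma_i=\{j\in N'\setminus\{i\}: T_i\cap R_j\neq\emptyset\}$.
The \emph{secure value} of a set $B$ for $i$ is the value that she keeps if at most one rival takes his relevant goods from $B$:
\[
w_i(B)=\min\Big(\{v_i(B)\}\cup\{v_i(B\setminus R_j):j\in\Gamma_i\}\Big).
\]
The function $w_i$ is monotone. Since $i$ shares a good of $T_i$ with each rival, and that good is not plain,
\begin{equation}\label{eq:rival}
|K\cap R_i\cap R_j|\leq q-1\qquad\text{for all }j\in\Gamma_i.
\end{equation}

\noindent{\bf Configurations.} A \emph{configuration} gives every agent $i\in N'$ a \emph{threshold} $\tau_i$ and marks her as \emph{light} or \emph{heavy}. A light agent $a$ has a set of goods $H_a$, her \emph{holding}. A heavy agent $i$ has a set of goods $B_i$, her \emph{estate}. A holding may overlap an estate, and the goods in the overlap are on loan. With $H$ the union of the holdings, we define
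\[
Y_0=R_0\setminus H,\qquad
Y_i=(B_i\cup T_i)\setminus H\ \ \text{for heavy }i,\qquad
F=K\setminus\Big(H\cup\bigcup_{i\text{ heavy}}B_i\Big).
\]
The goods of $F$ are \emph{free}, and $F_i=F\cap R_i$. These sets are always recomputed from the current holdings and estates. In particular, when a holding is given up, its goods that lie in the packet or current estate of a heavy agent $i$ return to $Y_i$.

\subsection{Results and roadmap}

\begin{theorem}\label{thm:main}
Every instance of codegree at most $q$ with general monotone valuations admits a complete allocation in which every envied bundle has at most $5q-2$ goods. This allocation is EF$(5q-2)$X and can be computed in time $O(2^qn^5m)$.
\end{theorem}

The bound on the size of envied bundles has the right order.

\begin{proposition}\label{prop:lower}
For every $q$ there is an additive instance of codegree at most $q$ in which every complete allocation has an envied bundle with at least $\lceil q/2\rceil$ goods.
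\end{proposition}
\begin{proof}
Take two agents and $2\lceil q/2\rceil-1\leq q$ goods, each worth 1 to both. One bundle has at least $\lceil q/2\rceil$ goods. The other has fewer, so its owner envies the first.
\end{proof}

The next example shows that one cannot prove Theorem~\ref{thm:main} by improving an arbitrary partial allocation.

\begin{proposition}\label{prop:stuck}
For every $k\geq1$ there is a monotone instance of codegree 2 and a partial allocation $\X$ with the following properties. The pool is a single good, and neither the pool nor any bundle is envied. Yet in every complete EF$k$X allocation some agent is worse off than in $\X$.
\end{proposition}
\begin{proof}
Index three agents modulo 3. The goods are $p,g_0,g_1,g_2$ and three further disjoint sets $Q_0,Q_1,Q_2$ of size $k$. Let $X_i=\{g_i\}\cup Q_i$. Set $v_i(S)=2$ if $\{g_{i+1},p\}\subseteq S$. Otherwise set $v_i(S)=1$ if $X_i\subseteq S$, and $v_i(S)=0$ if not. Agents $i$ and $i+1$ share only $g_{i+1}$ and $p$, and no bundle of $\X$, nor its pool $\{p\}$, is envied.

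Consider a complete allocation that gives everyone value at least 1. No agent $i$ has both $g_{i+1}$ and $p$, since agent $i+1$ would then have value 0. So each agent $i$ has all of $X_i$, and some agent $j+1$ also has $p$. After the $k$ goods of $Q_{j+1}$ are removed, agent $j$ still values this bundle at 2, and her own at 1.
\end{proof}

The trouble in this example is that no agent can spare the good that her neighbor wants. Our algorithm rules this out by maintaining a configuration with the following properties.

\begin{tcolorbox}[colback=black!5!white,colframe=black!75!black]
\begin{enumerate}
\item[(1)] $\tau_i\geq v_i(T_i)$ for every $i\in N'$.
\item[(2)] The holdings are pairwise disjoint. Every light agent $a$ has $v_a(H_a)\geq\tau_a$ and $|H_a|\leq 2q-1$. A holding that meets a packet contains it.
\item[(3)] The estates are pairwise disjoint. Every heavy agent $i$ has $B_i\subseteq K\cap R_i$ and $w_i(B_i)\geq\tau_i$.
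\item[(4)] If a holding $H_a$ meets an estate $B_i$, then $a\in\Gamma_i$, $T_i\subseteq H_a$ and $H_a\cap B_i\subseteq R_a$.
\end{enumerate}
\end{tcolorbox}

\paragraph{Proof Roadmap.}
Step 1 (Section~\ref{sec:step1}) chooses the packets so that an estate on its own is never worth more to another agent of $N'$ than that agent's threshold. Hence the set $Y_i$ of a heavy agent can be too attractive only while it contains her packet.

In Step 2 (Section~\ref{sec:step2}), an agent who values $Y_i$ above her threshold borrows its relevant goods together with the \emph{whole} packet $T_i$, and becomes light. While she keeps the packet, nobody else wants to borrow from $i$. So $i$ has at most one loan outstanding, however often her goods change hands, and the secure value protects her against one loan. In the other direction, a light agent becomes heavy if her secure value for the free goods exceeds her threshold.

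When Step 2 ends, no heavy agent has a relevant free good. Moreover, removing at most $q-1$ free goods brings any given light agent's value for the rest down to her threshold or below. Step 3 (Section~\ref{sec:step3}) places these goods, and a few others, in the light agents' bundles and gives the remainder to agent 0. Only the light agents can then be envied.

\subsection{EF$(5q-2)$X allocations for hypergraphs of codegree at most $q$}

\subsubsection{Step 1: Choosing the packets}\label{sec:step1}

The agents of $N'$ choose in turn. Each takes the best available set that she shares with a single other agent of $N'$.

\begin{algorithm}[H]
\caption{Choosing the packets}\label{alg:packets}
\begin{algorithmic}[1]
\STATE $A\gets M\setminus R_0$
\FOR{$i=1$ to $n-1$}
\STATE Let $T_i$ maximize $v_i$ among $\emptyset$ and the sets $A\cap R_i\cap R_j$ with $j\in N'\setminus\{i\}$
\STATE $A\gets A\setminus T_i$
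\ENDFOR
\STATE Make every $i\in N'$ light, with $H_i\gets T_i$ and $\tau_i\gets v_i(T_i)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:packets}
The sets $T_i$ chosen by Algorithm~\ref{alg:packets} are pairwise disjoint, with $T_i\subseteq R_i\setminus R_0$ and $|T_i|\leq q$. The resulting configuration satisfies Properties (1)--(4). Moreover, for distinct $i,j\in N'$ and every $S\subseteq K\cap R_j$, we have $v_i(S)\leq v_i(T_i)$.
\end{lemma}
\begin{proof}
The first claim follows from the construction and the bound on the codegree. Properties (1) and (2) hold because $H_i=T_i$, $\tau_i=v_i(T_i)$ and $q\leq2q-1$. Properties (3) and (4) hold because there are no heavy agents. For the last claim, let $A$ be the available set when $i$ chooses. Then $K\subseteq A$, so
$v_i(S)=v_i(S\cap R_i)\leq v_i(A\cap R_i\cap R_j)\leq v_i(T_i)$.
\end{proof}

\subsubsection{Step 2: Reducing envy}\label{sec:step2}

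Algorithm~\ref{alg:loans} applies three rules, in any order, until none applies. Within a rule, the sets $Y_j$, $F_a$ and $F_i$ refer to the configuration just before the rule is applied.

\begin{algorithm}[H]
\caption{Reducing envy by loans}\label{alg:loans}
\begin{algorithmic}[1]
\WHILE{one of the following rules applies}
\STATE Apply one such rule.
\STATE \textbf{Borrow.} Suppose that $j$ is heavy or $j=0$, and that some $a\in N'\setminus\{j\}$ has $v_a(Y_j)>\tau_a$. Then $a$ gives up her holding or estate and becomes light, with
\[
H_a\gets (Y_j\cap R_a)\cup T_j,\qquad \tau_a\gets v_a(Y_j).
\]
\STATE \textbf{Promote.} Suppose that a light agent $a$ has $w_a(F_a)>\tau_a$. Then $a$ gives up her holding and becomes heavy, with $B_a\gets F_a$. Her threshold is unchanged.
\STATE \textbf{Extend.} Suppose that a heavy agent $i$ has $F_i\neq\emptyset$. Then $B_i\gets B_i\cup F_i$.
\ENDWHILE
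\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:invariant}
Each rule preserves Properties (1)--(4).
\end{lemma}
\begin{proof}
Thresholds never decrease, so Property (1) is preserved. Giving up a holding or an estate does not affect the conditions on the remaining holdings and estates. It is therefore enough to check the set that the rule creates or enlarges.

\emph{Promote and Extend.} The goods placed in the estate are free and relevant to its owner. So they are plain and lie in no holding and no other estate. The secure value of the estate is at least the threshold. For Promote this is the condition of the rule, and for Extend it follows from the monotonicity of $w_i$. No new overlap with a holding arises, so Property (4) is preserved.

\emph{Borrow with $j=0$.} The new holding is $Y_0\cap R_a$. It has at most $q$ goods, is disjoint from all other holdings, and is worth the new threshold to $a$. As a subset of $R_0$, it meets no packet and no estate.

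\emph{Borrow with $j$ heavy.} We claim that $Y_j\cap R_a$ contains a good of $T_j$. Otherwise $Y_j\cap R_a\subseteq B_j\subseteq K\cap R_j$. Lemma~\ref{lem:packets} and Property (1) then give $v_a(Y_j)\leq v_a(T_a)\leq\tau_a$, contrary to the condition of the rule.

By the claim, $a\in\Gamma_j$. The claim also shows that some good of $T_j$ lies outside $H$, so all of $T_j$ does, by Property (2). Hence the new holding is
\[
T_j\cup\big((B_j\setminus H)\cap R_a\big),
\]
and it is disjoint from all other holdings. By~\eqref{eq:rival} it has at most $q+(q-1)$ goods. It contains $Y_j\cap R_a$, so it is worth at least the new threshold to $a$. It contains $T_j$ and meets no other packet. This proves Property (2). The only estate it can meet is $B_j$, and its goods in $B_j$ belong to $R_a$. Since $a\in\Gamma_j$ and the holding contains $T_j$, Property (4) holds as well.
\end{proof}

The next lemma shows that loans never bring a heavy agent below her threshold.

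\begin{lemma}\label{lem:lender}
In a configuration satisfying Properties (1)--(4), every heavy agent $i$ has $v_i(Y_i)\geq\tau_i$.
\end{lemma}
\begin{proof}
If no holding meets $B_i$, then $Y_i\supseteq B_i$ and $v_i(Y_i)\geq w_i(B_i)\geq\tau_i$.

Suppose that $H_a$ meets $B_i$. By Property (4), $a\in\Gamma_i$, so $T_i$ is non-empty. Every holding that meets $B_i$ contains $T_i$, and holdings are disjoint, so $H_a$ is the only such holding. Since $H_a\cap B_i\subseteq R_a$, we get $Y_i\supseteq B_i\setminus R_a$. Therefore $v_i(Y_i)\geq v_i(B_i\setminus R_a)\geq w_i(B_i)\geq\tau_i$.
\end{proof}

\begin{lemma}\label{lem:end}
Algorithm~\ref{alg:loans} stops after $O(2^qn^3)$ iterations. At that point the following hold.
\begin{enumerate}
\item[(a)] If $j$ is heavy or $j=0$, then $v_a(Y_j)\leq\tau_a$ for every $a\in N'\setminus\{j\}$.
\item[(b)] For every light agent $a$ there is a set $D_a\subseteq F_a$ with $|D_a|\leq q-1$ and $v_a(F_a\setminus D_a)\leq\tau_a$.
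\item[(c)] Every heavy agent $i$ has $F_i=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
When $a$ borrows from $j$, her threshold strictly increases to $v_a(S)$ for some $S\subseteq R_a\cap R_j$. For fixed $a$ there are at most $n2^q$ such sets, so Borrow is applied at most $n^22^q$ times. Promote increases the number of heavy agents by one, Borrow decreases it by at most one, and Extend leaves it unchanged. So Promote is applied at most $n+n^22^q$ times. During consecutive applications of Extend the set $F$ only shrinks, so each agent is extended at most once in such a run. The bound on the number of iterations follows.

Statements (a) and (c) say that Borrow and Extend do not apply. Since Promote does not apply, every light agent $a$ has $w_a(F_a)\leq\tau_a$. If $v_a(F_a)\leq\tau_a$, take $D_a=\emptyset$. Otherwise some rival $j\in\Gamma_a$ satisfies $v_a(F_a\setminus R_j)\leq\tau_a$. Take $D_a=F_a\cap R_j$, which has at most $q-1$ goods by~\eqref{eq:rival}.
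\end{proof}

\subsubsection{Step 3: Final allocation}\label{sec:step3}

From now on all sets refer to the configuration returned by Algorithm~\ref{alg:loans}, and the sets $D_a$ are those of Lemma~\ref{lem:end}.

\begin{algorithm}[H]
\caption{Final allocation}\label{alg:final}
\begin{algorithmic}[1]
\STATE $X_i\gets Y_i$ for every heavy agent $i$, and $X_a\gets H_a$ for every light agent $a$
\FOR{every light agent $a$, in any order}
\STATE Add to $X_a$ all goods of $T_a\cup D_a\cup(R_0\cap R_a)$ that are still unallocated
\ENDFOR
\STATE Let $X_0$ be the set of all goods that are still unallocated
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:final}
Algorithm~\ref{alg:final} returns a complete allocation. Every light agent receives at most $5q-2$ goods, and no other agent's bundle is envied.
\end{lemma}
\begin{proof}
The holdings are pairwise disjoint. So are the sets $B_i\cup T_i$ of the heavy agents, and each $Y_i$ avoids $H$. Thus line 1 assigns disjoint bundles. The later lines assign only unallocated goods, and line 5 makes the allocation complete. A light agent $a$ receives at most
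\[
|H_a|+|T_a|+|D_a|+|R_0\cap R_a|\leq(2q-1)+q+(q-1)+q=5q-2
\]
goods. By Property (2) and Lemma~\ref{lem:lender},
\begin{equation}\label{eq:threshold}
v_i(X_i)\geq\tau_i\qquad\text{for every }i\in N'.
\end{equation}

\emph{The bundle of a heavy agent $j$.} This bundle is $Y_j$. No agent of $N'\setminus\{j\}$ envies it, by Lemma~\ref{lem:end}(a) and~\eqref{eq:threshold}. It contains no good of $R_0$, so agent 0 values it at zero.

\emph{The bundle of agent 0.} The goods of all holdings and estates are allocated in line 1. Every packet is allocated by the end of the for-loop. Hence
\[
X_0\subseteq Y_0\cup F.
\]
Let $i$ be heavy. By Lemma~\ref{lem:end}(c), $X_0\cap R_i\subseteq Y_0$. Lemma~\ref{lem:end}(a) then gives $v_i(X_0)\leq v_i(Y_0)\leq\tau_i$.

Let $a$ be light. All goods of $D_a$ and of $R_0\cap R_a$ are allocated, to $a$ or to others, by the end of the for-loop. So $X_0\cap R_a\subseteq F_a\setminus D_a$, and Lemma~\ref{lem:end}(b) gives $v_a(X_0)\leq\tau_a$.

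By~\eqref{eq:threshold}, nobody envies $X_0$.
\end{proof}

\subsubsection{Complexity of constructing the allocation}

\begin{lemma}\label{lem:time}
Algorithms~\ref{alg:packets}--\ref{alg:final} run in total time $O(2^qn^5m)$.
\end{lemma}
\begin{proof}
Algorithm~\ref{alg:packets} evaluates $O(n^2)$ sets, each of which can be formed in time $O(m)$. A secure value needs at most $n$ value queries. Hence one iteration of Algorithm~\ref{alg:loans}, including the search for an applicable rule, takes time $O(n^2m)$. There are $O(2^qn^3)$ iterations by Lemma~\ref{lem:end}. Finding the sets $D_a$ and running Algorithm~\ref{alg:final} takes time $O(n^2m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the three algorithms in order. By Lemmas~\ref{lem:packets} and~\ref{lem:invariant}, Properties (1)--(4) hold throughout Step 2. Lemma~\ref{lem:final} gives a complete allocation whose envied bundles have at most $5q-2$ goods. It is EF$(5q-2)$X by Observation~\ref{obs:small}, and Lemma~\ref{lem:time} bounds the running time.
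\end{proof}

\section{Pursuing Exact EFX with Charity}\label{sec:charity}

The counterexample of~\cite{Counter} has eight goods, and so codegree at most 8. Exact EFX may therefore require unallocated goods even at constant codegree. In this section we bound their number.

\subsection{Results and roadmap}

\begin{theorem}\label{thm:charity}
Every instance of codegree at most $q$ with general monotone valuations admits a (partial) EFX allocation $\X$ whose pool is not envied and satisfies $|\U(\X)|\leq4(qn^2)^{1/3}$.
\end{theorem}

\paragraph{Proof Roadmap.}
We take an extremal EFX allocation. The improvement steps of~\cite{CKMS,Rainbow} show that a certain digraph, whose arcs are labeled by unallocated goods, has no cycle with distinct labels. The counting argument behind the linear bound on the rainbow cycle number~\cite{Siva} then shows that a large pool must contain many large edges. Bounded codegree limits the number of such edges. We include proofs of the first two steps in the form that we need.

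\subsection{Bounding the pool}

Among all EFX allocations, partial or complete, take those that maximize $\sum_iv_i(X_i)$. Among these, let $\X$ allocate as many goods as possible. The empty allocation is EFX, so $\X$ exists. Write $\U=\U(\X)$. All envy below refers to $\X$. A \emph{minimal envied set} is an envied set with no envied proper subset.

\begin{observation}\label{obs:improve}
There is no allocation in which every bundle is a bundle of $\X$ or a minimal envied set, no agent is worse off than in $\X$, and some agent is better off.
\end{observation}
\begin{proof}
No proper subset of such a bundle is envied under $\X$. Since no agent is worse off, the new allocation would be EFX, with a larger sum of values.
\end{proof}

It follows that $\U$ is not envied, since otherwise a minimal envied subset of $\U$ could replace the bundle of an agent who envies that subset. It also follows that the envy graph is acyclic, since bundles could be rotated along a cycle.

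For each agent who is not a source, choose as her parent one agent who envies her bundle. This gives a forest whose roots are the sources. Let $\sigma(a)$ be the root of the tree that contains $a$.

Let $s$ be a source and $g\in\U$. The set $X_s\cup\{g\}$ is envied, since otherwise giving $g$ to $s$ would preserve EFX and contradict the choice of $\X$. Fix a minimal envied subset $Z(s,g)$ of it, and an agent $c(s,g)$ who envies $Z(s,g)$. No subset of $X_s$ is envied, so $g$ belongs to $Z(s,g)$ and is relevant to $c(s,g)$. The \emph{exchange digraph} has the sources as vertices. For each source $s$ and each $g\in\U$, it has an arc labeled $g$ from $s$ to $\sigma(c(s,g))$.

\begin{lemma}\label{lem:rainbow}
The exchange digraph has no closed walk of positive length with pairwise distinct labels.
\end{lemma}
\begin{proof}
Such a walk contains a directed cycle, possibly a loop. Let its distinct sources be $s_1,\ldots,s_\ell$, with indices modulo $\ell$, and let $g_t$ label the arc from $s_t$ to $s_{t+1}$. Put $c_t=c(s_t,g_t)$.

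For each $t$, consider the forest path from $s_{t+1}$ to $c_t$. Let $c_t$ take $Z(s_t,g_t)$, and let every other agent on the path take the bundle of the next agent. The paths lie in different trees. Every $s_t$ gives up her old bundle, and the goods $g_t$ are distinct, so the new bundles are disjoint. Every agent on a path is better off and the others keep their bundles. This contradicts Observation~\ref{obs:improve}.
\end{proof}

Let $d(g)$ be the number of agents to whom $g$ is relevant.

\begin{lemma}\label{lem:count}
Every $g\in\U$ has $d(g)\geq2$, and every non-empty $Q\subseteq\U$ satisfies $|Q|!\leq\prod_{g\in Q}d(g)$.
\end{lemma}
\begin{proof}
Fix a source $s_0$. Each $g\in\U$ is relevant to $a=c(s_0,g)$. If it were relevant to nobody else, then $c(\sigma(a),g)=a$. This would give a loop at $\sigma(a)$, contrary to Lemma~\ref{lem:rainbow}.

Given an ordering $g_1,\ldots,g_r$ of $Q$, define $\varphi:Q\to N$ by
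\[
\varphi(g_1)=c(s_0,g_1),\qquad \varphi(g_{t+1})=c\big(\sigma(\varphi(g_t)),g_{t+1}\big).
\]
Each $g$ is relevant to $\varphi(g)$, so at most $\prod_{g\in Q}d(g)$ maps arise. It remains to show that $\varphi$ determines the ordering.

Form a digraph on $Q$ with an arc from $g$ to $g'\neq g$ whenever $c(\sigma(\varphi(g)),g')=\varphi(g')$. Such an arc corresponds to an arc of the exchange digraph from $\sigma(\varphi(g))$ to $\sigma(\varphi(g'))$ with label $g'$. By Lemma~\ref{lem:rainbow}, the digraph on $Q$ is therefore acyclic. Every ordering that produces $\varphi$ is a Hamiltonian path in it, and an acyclic digraph has at most one Hamiltonian path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:charity}]
We have seen that $\U$ is not envied. Let $r=|\U|$, and let $d_1\leq\cdots\leq d_r$ be the values $d(g)$ for $g\in\U$. Lemma~\ref{lem:count}, applied to the first $t$ goods, gives $d_t^{\,t}\geq t!\geq(t/e)^t$. So $d_t\geq t/e$.

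Now count the triples $(i,j,g)$ with $i\neq j$ and $g\in\U\cap R_i\cap R_j$. Using the bound on the codegree and $d_t\geq2$, we get
\[
qn^2\;\geq\;\sum_{t=1}^r d_t(d_t-1)\;\geq\;\frac12\sum_{t=1}^r d_t^2\;\geq\;\frac1{2e^2}\sum_{t=1}^r t^2\;\geq\;\frac{r^3}{6e^2}.
\]
Since $6e^2<64$, it follows that $r\leq4(qn^2)^{1/3}$.
\end{proof}

\section{Conclusion}

Under general monotone valuations, a bound $q$ on the number of goods that two agents share is enough to confine all envy to bundles of $O(q)$ goods. Neither the girth nor the sizes of the edges need to be restricted.

Proposition~\ref{prop:lower} shows that this order is optimal for the size of envied bundles. It does not show that $k$ must grow with $q$ for EF$k$X allocations to exist. The only obstruction we know of is that $k=1$ is impossible for $q\geq8$~\cite{Counter}. We also leave open whether the number of unallocated goods in Theorem~\ref{thm:charity} can be bounded by a function of $q$ for every $q$, and whether complete EFX allocations always exist for $q=1$.

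\end{document}
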